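\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\relint}{\operatorname{relint}}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A Short Proof of the Bregman Representation and the Calibration Formula for Smooth Convex Surrogates}
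\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nowak-Vila, Bach and Rudi showed that if the minimizer of a continuous surrogate loss encodes a vector of moments, then its excess risk is a Bregman divergence composed with a link. Their proof imports the characterization of scoring rules for linear properties and adds a separate argument for differentiability. We prove the theorem from scratch, under the same assumptions and on the whole marginal polytope, in less than a page. The imported characterization is replaced by the observation that one explicit sequence of real numbers is non-decreasing. We also derive their exact formula and quadratic bounds for the calibration function, in a few lines each.
\end{abstract}

\section{Introduction}

Many learning problems ask for a discrete output, such as a sequence, a ranking or a matching, whose quality is measured by a task loss that is hard to optimize. In practice one minimizes a surrogate loss on a vector space and decodes the result. The calibration function \cite{bartlett,osokin} measures how accurately the surrogate problem must be solved to reach a given accuracy on the task.

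Nowak-Vila, Bach and Rudi \cite{nbr} developed a theory of the surrogates that estimate a vector of moments of the label through a link function. It rests on a \emph{representation theorem} \cite[Thm.~3.3]{nbr}: the excess risk of such a surrogate is the Bregman divergence of a strictly convex and differentiable potential. When this representation holds on the whole surrogate space, they obtain an \emph{exact formula} for the calibration function \cite[Thm.~4.3]{nbr}. The difficult step is in the first result, and it is delegated to the theory of property elicitation \cite{abernethy,fk15}, which goes back to Savage \cite{savage}.

In this paper we prove both results without appealing to that theory. After fixing notation in Sec.~\ref{sec:setting}, we treat the representation theorem in Sec.~\ref{sec:framework} (Thm.~\ref{th:rep}). The point is to show that the excess surrogate risk depends on the label distribution only through its moments. We contract two distributions with equal moments towards a third at the same geometric rate, keeping one a step ahead of the other. Their difference then has a fixed direction, so the optimality inequalities at successive steps chain together. This argument is our main contribution.

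In Sec.~\ref{sec:analysis} we turn to the exact formula (Thm.~\ref{th:exact}) and the bounds that follow from it (Cor.~\ref{cor:bounds}). The formula depends on two conventions, about ties and about a strict inequality, and we examine both (Prop.~\ref{prop:conventions}). Finally, Sec.~\ref{sec:comparison} compares our arguments with earlier ones and identifies the ingredients that we borrow.

\section{Setting}\label{sec:setting}

\subsection{Task Loss and Marginal Polytope}

We keep the notation of \cite{nbr}. The label space $\calY$ and the output space $\calZ$ are finite, $\calH$ is a Euclidean space, and the task loss is
\[
L(z,y)=\langle\psi(z),\phi(y)\rangle+c,\qquad \psi:\calZ\to\calH,\quad\phi:\calY\to\calH,\quad c\in\R.
\]
A distribution $q\in\Prob(\calY)$ has moments $\mu(q)=\sum_y q(y)\phi(y)$. The set of all moment vectors is the \emph{marginal polytope} $\calM=\mu(\Prob(\calY))$. The excess Bayes risk of an output $z$, that is, its expected loss under $q$ minus that of the best output, equals
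\begin{equation}\label{eq:regret}
\delta\ell(z,q)=r_z(\mu(q)),\qquad\text{where}\quad r_z(u)=\max_{z'\in\calZ}\,\langle\psi(z)-\psi(z'),u\rangle\geq0 .
\end{equation}
We call $z$ \emph{optimal at} $u\in\calH$ if $r_z(u)=0$.

\subsection{Surrogate Losses and Bregman Divergences}

Let $\calV$ be a normed vector space and $S:\calV\times\calY\to\R$ a surrogate loss. For $q\in\Prob(\calY)$ we write
\[
s(v,q)=\sum_{y\in\calY}q(y)S(v,y),\qquad \delta s(v,q)=s(v,q)-\inf_{v'\in\calV}s(v',q).
\]
The same sum defines $s(v,w)$ for every $w\in\R^{\calY}$, and it is linear in $w$.

A function $h$ on a convex set $\calD\subseteq\calH$ is \emph{differentiable} at $u\in\calD$, with gradient $\nabla h(u)$, if
\[
D_h(m,u)=h(m)-h(u)-\langle\nabla h(u),m-u\rangle
\]
is $o(\|m-u\|_2)$ as $m\to u$ within $\calD$. This makes sense at boundary points and for sets that are not full-dimensional. For convex $h$, the remainder $D_h$ is the \emph{Bregman divergence} of $h$.

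\section{Surrogate Framework}\label{sec:framework}

\subsection{Representation in the Marginal Polytope}

The surrogates of interest are those with an injective \emph{link} $t:\calM\to\calV$ such that
\begin{equation}\label{eq:link}
t(\mu(q))\ \text{ is the unique minimizer of }\ s(\cdot,q),\qquad\forall q\in\Prob(\calY).
\end{equation}

\begin{theorem}[Bregman representation, {\cite[Thm.~3.3]{nbr}}]\label{th:rep}
Let $S$ be continuous and let \eqref{eq:link} hold for a continuous injective link $t:\calM\to\calV$. Then there is a strictly convex and differentiable $h:\calM\to\R$, with continuous gradient, such that
\begin{equation}\label{eq:rep}
\delta s(t(u),q)=D_h(\mu(q),u)
\end{equation}
for all $u\in\calM$ and $q\in\Prob(\calY)$.
\end{theorem}

The right-hand side of \eqref{eq:rep} involves $q$ only through $\mu(q)$. We prove directly that the left-hand side does too.

\begin{lemma}[The excess risk depends only on the moments]\label{lem:moments}
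Under the assumptions of Thm.~\ref{th:rep}, if $\mu(q)=\mu(q')$, then $\delta s(t(u),q)=\delta s(t(u),q')$ for all $u\in\calM$.
\end{lemma}

Both proofs are given in full in Appendix~\ref{app:rep}. They use neither convexity nor smoothness of $S$.

\begin{tcolorbox}[colframe=black!25,colback=black!2]
\textbf{Summary.} Let $\mu(p)=u$ and $0<\theta<1$. The distributions $p+\theta^i(q-p)$ and $p+\theta^i(q'-p)$ have the same minimizer $v_i$. This forces the sequence $s(v_i,w)$, with $w=(q-p)-\theta(q'-p)$, to be non-decreasing. Comparing its first term with its limit and letting $\theta\to1$ gives the lemma. The potential $h$ is then the excess risk of any fixed prediction $t(u_0)$.
\end{tcolorbox}

\begin{remark}[On the continuity assumption]\label{rk:continuity}
Without any continuity of $S$ or $t$, the same argument gives Lemma~\ref{lem:moments} and \eqref{eq:rep} for $u\in\relint(\calM)$, with $h$ strictly convex on $\relint(\calM)$ and a subgradient in place of $\nabla h(u)$ (see Appendix~\ref{app:nocontinuity}). Thus it also reproves, for finitely many labels and interior reports, the characterization of \cite{fk15}.
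\end{remark}

\begin{example}[Continuity is needed at the boundary]\label{ex:boundary}
Take $\calY=\{0,1,2\}$, $\phi(y)=y$, $\calV=\R$ and $S(v,y)=(v-y)^2+1(v=0,\,y=1)$. Since $\mu(q)=0$ forces $q(1)=0$, condition \eqref{eq:link} holds with $t(u)=u$. However, $\delta s(0,q)=\mu(q)^2+q(1)$ is not a function of $\mu(q)$.
\end{example}

\subsection{Representation in the Whole Surrogate Space}

An estimator may take values outside $t(\calM)$. For this reason \cite{nbr} singles out the surrogates for which \eqref{eq:rep} extends to all of $\calV$.

\begin{definition}[$\phi$-Calibrated surrogates \cite{nbr}]\label{def:calibrated}
A smooth convex surrogate $S$ is $\phi$-calibrated if there are a convex set $\calD\supseteq\calM$, a strictly convex and differentiable potential $h:\calD\to\R$ and a continuous bijection $t:\calD\to\calV$ such that \eqref{eq:rep} holds for all $u\in\calD$ and $q\in\Prob(\calY)$.
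\end{definition}

A point $v\in\calV$ is then \emph{decoded} to an output that is optimal at $t^{-1}(v)$.

For logistic regression and conditional random fields, $t$ and $\nabla h$ exist only on $\relint(\calD)$. The statements of Sec.~\ref{sec:analysis} and their proofs cover this case unchanged, with the second argument of $D_h$ ranging over $\relint(\calD)$ instead of $\calD$.

\section{Analysis of the Calibration Function}\label{sec:analysis}

The proofs for this section are in Appendix~\ref{app:calibration}.

\subsection{Exact Formula}

For $\varepsilon\geq0$, and with $\inf\varnothing=+\infty$, the \emph{calibration function} is
\begin{equation}\label{eq:zeta}
\zeta(\varepsilon)=\inf\big\{\delta s(v,q)\ \big|\ v\in\calV,\ q\in\Prob(\calY),\ z\text{ optimal at }t^{-1}(v),\ \delta\ell(z,q)\geq\varepsilon\big\}.
\end{equation}
In terms of \eqref{eq:regret}, the calibration sets of \cite{nbr} are $\calH_\varepsilon(z)=\{r_z\leq\varepsilon\}$. We adopt the two conventions under which the formula is derived in \cite[App.~D.1]{nbr}. First, any optimal output may be returned at a tie, as in \eqref{eq:zeta}. Second, $\calH_\varepsilon(z)^c$ denotes the closed set $\{r_z\geq\varepsilon\}$.

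\begin{theorem}[Exact calibration function, {\cite[Thm.~4.3]{nbr}}]\label{th:exact}
If $S$ is $\phi$-calibrated with potential $h$, then for all $\varepsilon\geq0$,
\begin{equation}\label{eq:exact}
\zeta(\varepsilon)=\min_{z\in\calZ}D_h\big(\calH_\varepsilon(z)^c\cap\calM,\ \calH_0(z)\cap\calD\big),
\end{equation}
where $D_h(A,B)=\inf_{m\in A,\,u\in B}D_h(m,u)$. In particular, $\zeta$ depends on $S$ only through $h$.
\end{theorem}

\subsection{Quadratic Bounds}

\begin{corollary}[Lower and upper bounds]\label{cor:bounds}
Let $S$ be $\phi$-calibrated with potential $h$, and let $\psi$ be non-constant.
\begin{itemize}
\item[(1)] Suppose that $D_h(m,u)\geq\|m-u\|^2/(2\beta)$ on $\calD$, for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Let $\Delta=\max_{z,z'}\|\psi(z)-\psi(z')\|_*$. Then
\[
\zeta(\varepsilon)\ \geq\ \frac{\varepsilon^2}{2\beta\Delta^2}\ \geq\ \frac{\varepsilon^2}{8\beta\max_z\|\psi(z)\|_*^2}.
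\]
\item[(2)] Suppose that $h$ is twice differentiable on $\relint(\calM)$ and that no output is optimal on all of $\calM$. Then $\zeta(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$.
\end{itemize}
\end{corollary}

Part (1) contains both \cite[Thm.~4.4]{nbr} and its Euclidean refinement \cite[Thm.~D.4]{nbr}. Part (2) is \cite[Thm.~4.5]{nbr}, whose proof presupposes a decision boundary that crosses $\calM$. Some such assumption is necessary: if all outputs are optimal on all of $\calM$, then $\zeta(\varepsilon)=+\infty$ for $\varepsilon>0$.

\subsection{Tie-Breaking and Strict Inequalities}

One may prefer to fix a tie-breaking rule, or to read $\calH_\varepsilon(z)^c$ as the set-theoretic complement $\{r_z>\varepsilon\}$. The next result covers these readings. It is not used in the proofs of the results above.

\begin{proposition}[Dependence on the conventions]\label{prop:conventions}
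Let $S$ be $\phi$-calibrated.
\begin{itemize}
\item[(1)] Let $d:\calV\to\calZ$ be any map with $d(v)$ optimal at $t^{-1}(v)$, and define $\zeta_d$ by imposing $z=d(v)$ in \eqref{eq:zeta}. Then $\zeta_d\geq\zeta$. Equality holds if the domain of $t$ is open in its affine hull, which is automatic when $t^{-1}$ is continuous.
\item[(2)] Formula \eqref{eq:exact} also holds with $\{r_z>\varepsilon\}$ in place of $\{r_z\geq\varepsilon\}$, except possibly when $\varepsilon$ is one of the finitely many numbers $\max_y\,(L(z,y)-L(z',y))$, with $z,z'\in\calZ$.
\end{itemize}
\end{proposition}

\begin{example}[Binary classification]
Take $\calY=\calZ=\{-1,1\}$, $\phi(y)=y$, $\psi(z)=-z/2$ and $S(v,y)=(v-y)^2/2$. Then $r_z(m)=\max(0,-zm)$ and $\zeta(1)=1/2$, while $\{r_z>1\}\cap\calM$ is empty for both outputs. With the strict inequality, \eqref{eq:exact} would therefore be false at $\varepsilon=1$, so the exception in part (2) cannot be removed.
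\end{example}

\section{Comparison with Existing Proofs}\label{sec:comparison}

\paragraph{Scoring rules for linear properties.}
The characterizations in \cite{osband,banerjee,abernethy} assume some differentiability of the loss in the reported mean. This is not available in Thm.~\ref{th:rep}, where $u\mapsto S(t(u),y)$ is only continuous. The closest result is that of Frongillo and Kash \cite{fk15}, who remove such assumptions in a more general setting than ours. They build on a description of arbitrary elicitable properties by subgradients of convex functions on the space of distributions \cite{fk}. The proof in \cite{nbr} quotes this characterization and then rules out multiple subgradients by contradiction. That last step uses a segment of $\calM$ centered at the point considered, which does not exist at a vertex.

Our proof needs no characterization theorem, no integration and no existence result for subgradients. It also treats interior and boundary points at once, although the boundary is a real issue (Example~\ref{ex:boundary}).

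\paragraph{Borrowed ingredients.}
Combining two optimality inequalities into a monotonicity inequality, and applying it along a finely divided path, is standard in mechanism design \cite{myerson,rochet}. What we have not found elsewhere is the choice of two staggered geometric sequences, which puts all these inequalities in one direction. Once Lemma~\ref{lem:moments} is known, reading expected losses as supporting affine functions is the classical argument for proper scoring rules \cite{savage,gneiting}. That a continuous score has a differentiable potential is also known; see \cite{predd} for the binary case. The expression that we take as the definition of $h$ appears in \cite[Sec.~3.2]{nbr} as a consequence of the theorem.

\paragraph{Calibration function.}
Thm.~\ref{th:exact} is a change of variables, as it is in \cite{nbr} and in the related computation for Fenchel--Young losses in \cite{blondel}. Working with $r_z$ removes the intermediate lemma and the set identities of \cite{nbr}, but we claim no new idea there. The lower bound uses the usual plug-in argument; see \cite[Ch.~2]{devroye} for binary classification and \cite{zhang} for a low-rank loss.

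\newpage
\appendix

\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{A.}] \emph{Proof of the Bregman Representation}
\item[\textbf{B.}] \emph{Representation without Continuity}
\item[\textbf{C.}] \emph{Proofs for the Calibration Function}
\end{itemize}

\section{Proof of the Bregman Representation}\label{app:rep}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $m=\mu(q)=\mu(q')$, choose $p\in\Prob(\calY)$ with $\mu(p)=u$, and fix $\theta\in(0,1)$. For $i\geq0$, the distributions
\[
q_i=p+\theta^i(q-p)\qquad\text{and}\qquad q_i'=p+\theta^i(q'-p)
\]
have the same moments, hence the same minimizer $v_i=t(u+\theta^i(m-u))$. Therefore
\[
s(v_i,q_i)\leq s(v_{i+1},q_i)\qquad\text{and}\qquad s(v_i,q'_{i+1})\geq s(v_{i+1},q'_{i+1}).
\]
Now $q_i-q'_{i+1}=\theta^iw$, where $w=(q-p)-\theta(q'-p)$ does not depend on $i$. Subtracting the second inequality from the first and dividing by $\theta^i$ gives
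\begin{equation}\label{eq:monotone}
s(v_i,w)\leq s(v_{i+1},w),\qquad\forall i\geq0.
\end{equation}
Since $v_0=t(m)$ and $v_i\to t(u)$, continuity yields $s(t(m),w)\leq s(t(u),w)$. Letting $\theta\to1$, we get $s(t(m),q-q')\leq s(t(u),q-q')$. As $t(m)$ is the minimizer for both $q$ and $q'$, this reads $\delta s(t(u),q')\leq\delta s(t(u),q)$. Exchanging $q$ and $q'$ gives equality.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:rep}]
By Lemma~\ref{lem:moments}, we can define $R$ on $\calM\times\calM$ by $R(\mu(q),u)=\delta s(t(u),q)$. By \eqref{eq:link} and the injectivity of $t$, we have $R(u,u)=0$ and $R(m,u)>0$ for $m\neq u$.

Fix $u_0\in\calM$, and set $h=R(\cdot,u_0)$ and $a_u=h-R(\cdot,u)$. The quantity
\[
a_u(\mu(q))=s(t(u_0),q)-s(t(u),q)
\]
is linear in $q$ and continuous in $u$, so $a_u(m)$ is affine in $m$ and continuous in $u$. Let $g(u)\in\operatorname{span}(\calM-\calM)$ be the slope of $a_u$. It is continuous in $u$, because $\langle g(u),m-m'\rangle=a_u(m)-a_u(m')$ is continuous in $u$ for all $m,m'\in\calM$. Since $a_u(u)=h(u)$,
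\begin{equation}\label{eq:R}
R(m,u)=h(m)-h(u)-\langle g(u),m-u\rangle.
\end{equation}

If $u=\lambda m+(1-\lambda)m'$ with $m\neq m'$ and $0<\lambda<1$, then \eqref{eq:R} gives
\[
\lambda h(m)+(1-\lambda)h(m')-h(u)=\lambda R(m,u)+(1-\lambda)R(m',u)>0,
\]
so $h$ is strictly convex. For any $u\in\calM$ and $m\to u$ in $\calM$, it also gives
\[
0\leq R(m,u)\leq R(m,u)+R(u,m)=\langle g(m)-g(u),m-u\rangle=o(\|m-u\|_2).
\]
Hence $h$ is differentiable with $\nabla h=g$, and \eqref{eq:R} is \eqref{eq:rep}.
\end{proof}

\section{Representation without Continuity}\label{app:nocontinuity}

\begin{proof}[Proof of Remark~\ref{rk:continuity}]
Let $u\in\relint(\calM)$ and $m=\mu(q)=\mu(q')$. We can write $u=u'+\lambda(m-u')$ with $u'\in\calM$ and $0<\lambda<1$. Run the proof of Lemma~\ref{lem:moments} up to \eqref{eq:monotone}, with $u'$ in place of $u$ and $\theta=\lambda^{1/n}$. Then $v_n=t(u)$, so $s(t(m),w)\leq s(t(u),w)$ follows from $n$ steps of \eqref{eq:monotone}, without any limit in $\calV$. Letting $n\to\infty$ sends $w$ to $q-q'$, and the lemma follows for this $u$ as before.

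Now choose $u_0\in\relint(\calM)$. The derivation of \eqref{eq:R} for $m\in\calM$ and $u\in\relint(\calM)$ does not use continuity, and neither does that of strict convexity on $\relint(\calM)$. Since $R\geq0$, the vector $g(u)$ is a subgradient of $h$ at $u$.
\end{proof}

\section{Proofs for the Calibration Function}\label{app:calibration}

Given $\varepsilon\geq0$, we call a triple $(z,m,u)\in\calZ\times\calM\times\calD$ \emph{feasible} if $r_z(m)\geq\varepsilon$ and $r_z(u)=0$.

\subsection{Exact Formula}

\begin{proof}[Proof of Thm.~\ref{th:exact}]
Substitute $m=\mu(q)$ and $u=t^{-1}(v)$, which range over all of $\calM$ and $\calD$. By \eqref{eq:regret} and Def.~\ref{def:calibrated}, \eqref{eq:zeta} becomes the infimum of $D_h(m,u)$ over feasible triples. For fixed $z$, the two constraints are $m\in\calH_\varepsilon(z)^c\cap\calM$ and $u\in\calH_0(z)\cap\calD$, which gives \eqref{eq:exact}.
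\end{proof}

\subsection{Quadratic Bounds}

\begin{proof}[Proof of Cor.~\ref{cor:bounds}]
(1) Let $(z,m,u)$ be feasible and let $z'$ be optimal at $m$. Since $z$ is optimal at $u$,
\[
\varepsilon\leq\langle\psi(z)-\psi(z'),m\rangle\leq\langle\psi(z)-\psi(z'),m-u\rangle\leq\Delta\|m-u\|\leq\Delta\sqrt{2\beta D_h(m,u)}.
\]
This is the first inequality. The second follows from $\Delta\leq2\max_z\|\psi(z)\|_*$.

(2) Let $z$ be optimal at some $m_0\in\relint(\calM)$. By assumption $r_z$ is positive somewhere on $\calM$, hence by continuity at some $m_1\in\relint(\calM)$. Let $u$ be the last zero of $r_z$ on the segment from $m_0$ to $m_1$. As $r_z$ is piecewise linear, there is $\kappa>0$ with $r_z(u+\tau(m_1-u))=\kappa\tau$ for small $\tau\geq0$. Thus $\zeta(\kappa\tau)\leq D_h(u+\tau(m_1-u),u)$, which is $O(\tau^2)$ by Taylor's formula at $u$.
\end{proof}

\subsection{Tie-Breaking and Strict Inequalities}

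\begin{proof}[Proof of Prop.~\ref{prop:conventions}]
(1) Imposing $z=d(v)$ shrinks the set in \eqref{eq:zeta}, so $\zeta_d\geq\zeta$. Suppose that the domain of $t$ is open in its affine hull, and let $(z,m,u)$ be feasible, with $m=\mu(q)$. For small $\tau>0$, the point $u_\tau=u+\tau(u-m)$ lies in that domain. Put $z_\tau=d(t(u_\tau))$ and $b=\psi(z_\tau)-\psi(z)$. Optimality gives $\langle b,u\rangle\geq0\geq\langle b,u_\tau\rangle$. As $\tau m=(1+\tau)u-u_\tau$, we get $\langle b,m\rangle\geq0$, and so
\[
r_{z_\tau}(m)=r_z(m)+\langle b,m\rangle\geq\varepsilon .
\]
Therefore $\zeta_d(\varepsilon)\leq\delta s(t(u_\tau),q)$, which tends to $D_h(m,u)$ as $\tau\to0$ by continuity of $S$ and $t$. Hence $\zeta_d\leq\zeta$.

For the last claim we use invariance of domain \cite[Thm.~2B.3]{hatcher}: a continuous injection from a non-empty open subset of $\R^n$ into $\R^n$ has open image, and consequently there is no such injection into a space of smaller dimension. Let $n=\dim\calD$ and suppose that $t^{-1}$ is continuous. Restricting $t^{-1}$ to finite-dimensional subspaces shows that $\dim\calV\leq n$, and restricting $t$ to $\relint(\calD)$ shows that $\dim\calV\geq n$. So $t^{-1}(\calV)$ is open in the affine hull of $\calD$.

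(2) The strict inequality can only increase the right-hand side of \eqref{eq:exact}. Conversely, let $(z,m,u)$ be feasible and let $z'$ be optimal at $m$. The maximum of $\langle\psi(z)-\psi(z'),\cdot\rangle$ on $\calM$ is at least $\varepsilon$, and it equals $\max_y(L(z,y)-L(z',y))$. If $\varepsilon$ is not one of the excluded values, this maximum exceeds $\varepsilon$. Let $m'\in\calM$ attain it. For $0<\tau\leq1$, the point $m_\tau=(1-\tau)m+\tau m'$ satisfies $r_z(m_\tau)>\varepsilon$, and by convexity of $h$,
\[
D_h(m_\tau,u)\leq(1-\tau)D_h(m,u)+\tau D_h(m',u).
\]
Letting $\tau\to0$ shows that the two versions of \eqref{eq:exact} have the same value.
\end{proof}

\end{document}
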